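\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Risk}{\mathfrak{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Pairwise Quantile Regression Beyond the Rate $1/n$ -\\ Near-Optimal Guarantees via Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise quantile regression describes the similarity score of two individuals through its conditional quantiles given their covariates. For $n$ individuals and a bounded class of VC dimension $L$, Therezien et al.\ (2026) bounded the excess risk of the empirical pinball loss minimizer by a quantity of order $L\log(n)/n$. We strengthen this theorem, with no further assumption on the model, by means of an estimator that tests candidates on maximum-weight matchings of the sample. It satisfies the same bound. In addition, for \emph{every} VC class and \emph{every} covariate distribution, its excess risk is at most a constant times the minimax excess risk of that particular problem at a sample size of order $n/(L\log n)$. The gain can be quadratic: on a fixed one-parameter problem, the excess risk is $O(\log(n)/n^2)$, while that of empirical risk minimization is at least of order $1/n$. The squared error of the estimator also remains of order $L\log(n)/n$ under all joint distributions of the two covariates that have the correct marginals and a density ratio at most $n$. This last bound is minimax optimal, logarithm included.
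\end{abstract}

\section{Introduction}

Quantile regression \citep{KB78} recovers conditional quantiles by minimizing the pinball loss, and its fast learning rates are well understood for independent observations \citep{SC11}. In biometrics, the response is instead a score $s(X,X')$ attached to two individuals, with covariates $Z$ and $Z'$. A sample of $n$ individuals then yields $n(n-1)/2$ dependent scores. Building on the analysis of $U$-processes by \citet{CLV08}, \citet{TCGE26} showed that empirical risk minimization (ERM) over a bounded class of VC dimension $L$ has excess risk of order $L\log(n)/n$, provided that the class contains the target and the conditional density is bounded below near it. This is also the order of the pointwise bound for $\lfloor n/2\rfloor$ disjoint pairs. It is therefore natural to ask what the other pairs can contribute, and whether ERM makes full use of them.

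Related work does not settle these questions. In dyadic regression, \citet{GNP21} obtained minimax rates for H\"older mean functions. \citet{BLL26} derived the pointwise limit distribution of local linear quantile estimators, where the effective sample size becomes $n^2$ when individual effects vanish. \citet{WRG14} weight the examples of a given network by a fractional matching, and \citet{DCL26} sample informative pairs so as to preserve the rate $1/\sqrt n$ at a lower cost. Under covariate shift, pointwise guarantees deteriorate with the supremum of the density ratio \citep{MPW23}. Shifts in the joint law of two features have been studied for bilinear models by \citet{SGZ23}.

The aim of this article is to identify the distance that decides whether two pairwise quantile functions can be told apart. It is not the $L_2$ distance, but the largest $L_2$ distance over all the ways of pairing individuals that a sample of size $n$ can realize. We construct an estimator that is accurate in this distance, and show that two functions that are close in it are indistinguishable for a suitable score. Three improvements follow. First, the worst-case bound of \citet{TCGE26} is replaced by one that is optimal for each class and each covariate distribution, up to a factor $L\log n$ in the sample size. It can be as small as $\log(n)/n^2$, even with strong individual effects, and ERM provably does not attain it. Second, the $L_2$ guarantee extends at no cost to pair distributions whose density ratio is as large as $n$. Third, neither the class nor the score needs to be bounded for the optimality result.

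Several of our tools are borrowed. Estimation by tests between candidates goes back to Le Cam and Birg\'e, see \citet{Bir06} and, for regression, \citet{BM25}. Describing rates by a two-point modulus is the approach of \citet{DL91}. Our second stage is a min-max median-of-means procedure \citep{LM20,LL20} applied to $U$-statistics \citep{JL16,LCB19}, and is analyzed by a VC argument as in \citet{Dep24}. To our knowledge, the use of a separate matching for each comparison, the resulting upper bounds and the corresponding lower bounds are new.

Section~\ref{sec:background} recalls the framework and introduces pairings and matchings. Section~\ref{sec:main} defines the estimator and states the upper and lower bounds. Section~\ref{sec:examples} compares it with ERM and discusses facial recognition. All proofs are given in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

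This section fixes the notation, recalls the result to be improved and defines the quantities in which our bounds are expressed.

\subsection{Pairwise Pinball Loss Minimization}

Let $V_i=(X_i,Z_i)$, $1\le i\le n$, be independent copies of $V=(X,Z)\in\mathcal X\times\cZ$, with $n\ge2$. A \emph{model} consists of a symmetric measurable score $s:\mathcal X^2\to\mathbb R$, the law $P$ of $Z$, and a Markov kernel giving the law of $X$ given $Z$. We write $P^2=P\otimes P$ and use the notation $Pf$, $P^2f$ for integrals. Let $V'$ be an independent copy of $V$, and let $F=F_{z,z'}$ be the cdf of $s(X,X')$ given $(Z,Z')=(z,z')$. The target $q^*(z,z')$ is its quantile at a fixed level $\tau\in(0,1)$.

For a function $q$ on $\cZ^2$, set $\Delta_q=q-q^*$, $H_q(V,V')=\rho_\tau(s(X,X')-q(Z,Z'))$ and $K_q=H_q-H_{q^*}$, where $\rho_\tau(u)=u(\tau-\I\{u<0\})$ is the pinball loss. This loss is $1$-Lipschitz, so $|K_q|\le|\Delta_q|$. The excess risk is
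\begin{equation}\label{eq:excess}
\cE(q)=P^2e_q,\qquad e_q=\E[K_q\mid Z,Z']=\int_0^{\Delta_q}\bigl(F(q^*+u)-\tau\bigr)\,du\in[0,|\Delta_q|].
\end{equation}

\begin{assumption}\label{ass:vc}
The class $\cQ$ consists of symmetric measurable functions and contains $q^*$. Its subgraphs have VC dimension at most $L$, where $L\ge1$.
\end{assumption}

\begin{assumption}\label{ass:density}
There are $\nu,r>0$ such that, for all $(z,z')$, the cdf $F_{z,z'}$ has a density that is at least $\nu$ on $[q^*(z,z')-r,\,q^*(z,z')+r]$.
\end{assumption}

For a confidence parameter $\delta\in(0,1)$, we use throughout
\[
\Lambda=L\log n+\log(1/\delta),\qquad v=\tau(1-\tau),\qquad \sigma^2=v/\nu^2,\qquad \ell_q=\min(|\Delta_q|,r)^2.
\]
Assumption~\ref{ass:density} implies
\begin{equation}\label{eq:growth}
F(q^*)=\tau\qquad\text{and}\qquad u\bigl(F(q^*+u)-\tau\bigr)\ge\nu u^2\quad\text{for }|u|\le r.
\end{equation}
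In particular $\nu r\le\min(\tau,1-\tau)$, so that $r\le\sigma$ and $r\le2v/\nu$. As usual, suprema and selections over $\cQ$ are assumed measurable, and the minima that define estimators are assumed attained.

Suppose also that $s$ is bounded and that $|q|\le B$ for all $q\in\cQ$. Let $\hat q_{\rm ERM}$ minimize $\sum_{i<j}H_q(V_i,V_j)$ over $\cQ$. Theorem~1 and Corollary~1 of \citet{TCGE26} state that, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\cE(\hat q_{\rm ERM})\lesssim\Lambda/n,\qquad P^2(\hat q_{\rm ERM}-q^*)^2\lesssim\Lambda/n .
\end{equation}
The implicit constants are to be read as depending on the parameters of the assumptions: the proof goes through a variance bound proportional to $1/\nu$. Below, $C$, $C_0$ and $C_1$ denote absolute constants.

\subsection{Pairings and Matchings}

For a symmetric $w\ge0$ on $\cZ^2$, let $\bar w(z)=\int w(z,z')P(dz')$. Define, for $f\ge0$,
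\[
\cW_n=\{w\text{ symmetric}:\ 0\le w\le n,\ \bar w\le1\ P\text{-a.e.}\},\qquad \Psi_n(f)=\sup_{w\in\cW_n}P^2(wf).
\]
A probability density in $\cW_n$ describes a way of pairing individuals that leaves the population unchanged. The functional $\Psi_n$ is monotone, subadditive and positively homogeneous, and it is nondecreasing in $n$. It satisfies $P^2f\le\Psi_n(f)\le nP^2f$. The excess risk will be governed by a dual quantity, defined for symmetric $D\ge0$ by
\[
\Gamma_n(D)=\sup\bigl\{P^2(Dh):\ h\text{ symmetric},\ 0\le h\le1,\ n\Psi_n(h^2)\le1\bigr\}.
\]

A \emph{matching} is a set of disjoint pairs $e=\{i,j\}\subset\{1,\dots,n\}$. We write $f_e=f(Z_i,Z_j)$, $S_e=s(X_i,X_j)$ and
\[
\M_n(f)=\max_{M\text{ matching}}\ \sum_{e\in M}f_e .
\]
Given $Z_1,\dots,Z_n$, the scores along a matching are independent. This remains true when the matching is chosen by looking at the covariates.

\section{Pairwise Quantile Regression via Matchings}\label{sec:main}

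We first describe the learning procedure, then analyze its performance, and finally show in what sense it cannot be improved.

\subsection{Statistical Learning Framework}

For $\eta>0$, let $[u]_\eta=\sgn(u)\,\eta\,\lfloor\min(|u|/\eta,n^2)\rfloor$. This map clips $u$ at $\pm n^2\eta$ and rounds it towards zero.

\paragraph{Screening.} Given $q,q'\in\cQ$, put $\phi=[q-q']_{r/n^2}$. Let $M$ be a matching that attains $\M_n(\phi^2)$, ties being broken in a fixed order. It is the set of independent comparisons on which $q$ and $q'$ disagree most. The evidence against $q$ in the direction of $q'$ is
\[
T(q,q')=\sum_{e\in M}\phi_e\bigl(\I\{S_e\le q_e\}-\tau\bigr).
\]
With $x=12L\log n+\log(4/\delta)$, we retain the candidates in
\[
\widehat{\mathcal C}=\Bigl\{q\in\cQ:\ T(q,q')\le\sqrt{2vx\,\M_n(\phi^2)}+rx\ \text{ for all }q'\in\cQ\Bigr\}.
\]

\paragraph{Selection.} Let $b$ be the smallest odd integer at least $C_0\Lambda$, where $C_0$ is a large absolute constant. Set $m=\lfloor n/b\rfloor$ and assume that $m\ge2$; otherwise \eqref{eq:source} is trivial. Form $b$ disjoint blocks of $m$ individuals. Average $H_q-H_{q'}$ over the pairs within each block, and let $\med(q,q')$ be the median of these $b$ averages. The estimator is
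\begin{equation}\label{eq:estimator}
\hat q\in\argmin_{q\in\widehat{\mathcal C}}\ \sup_{q'\in\widehat{\mathcal C}}\med(q,q'),
\end{equation}
with an arbitrary choice if $\widehat{\mathcal C}$ is empty.

\begin{remark}{\sc (On the inputs)}
The procedure uses the covariates, the scores, $\tau$, $L$, $\delta$ and $r$. It needs neither $P$ nor $\nu$, and any value of $r$ may be used, see Appendix~\ref{app:discussion}. Each comparison requires one maximum-weight matching. We make no claim about the cost of searching over $\cQ$, and the constants have not been optimized.
\end{remark}

\subsection{Rate Bound Analysis - Faster Learning}

The link between the sample and the population is that $\M_n$ controls $\Psi_n$ uniformly over a small class. Only the complexity of that class enters the bound, although $\cW_n$ is very large.

\begin{proposition}\label{prop:transfer}
Let $\mathcal F$ be a class of symmetric functions $\cZ^2\to[0,1]$ that has at most $N$ distinct restrictions to any set of at most $2n^2$ points. With probability at least $1-\delta$,
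\[
\forall f\in\mathcal F,\qquad n\Psi_n(f)\le256\bigl(\M_n(f)+\log(N/\delta)\bigr).
\]
\end{proposition}

The proof is in Appendix~\ref{app:transfer}. Our main upper bound, proved in Appendix~\ref{app:main}, requires no boundedness.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:vc} and~\ref{ass:density} hold. Put $C_1=2\cdot10^5$ and
\[
\cQ_n=\bigl\{q\in\cQ:\ \Psi_n(\ell_q)\le C_1\sigma^2\Lambda/n\bigr\}.
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\hat q\in\cQ_n\qquad\text{and}\qquad\cE(\hat q)\le166\sup_{q\in\cQ_n}\Gamma_m(|\Delta_q|).
\end{equation}
\end{theorem}

The following consequences, proved in Appendix~\ref{app:cor}, can be compared directly with \eqref{eq:source}.

\begin{corollary}\label{cor:main}
The following statements hold on the event of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Suppose that $\cQ$ is bounded by $B$. Let $\beta=\max(1,2B/r)$ and $\varrho=\sup_{q\in\cQ_n}\sup_zP\{z':\Delta_q(z,z')\ne0\}\le1$. Then
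\[
\cE(\hat q)\le C\beta\sigma\,\frac{\Lambda}{n}\Bigl(\varrho+\frac\Lambda n\Bigr).
\]
\item[(b)] Simultaneously for all bounded symmetric $w\ge0$,
\[
P^2(w\,\ell_{\hat q})\le C_1\sigma^2\Lambda\,\max\Bigl(\frac{\|\bar w\|_\infty}{n},\ \frac{\|w\|_\infty}{n^2}\Bigr).
\]
If $\cQ$ is bounded by $B$, this bound multiplied by $\beta^2$ holds for $P^2(w\Delta_{\hat q}^2)$. If the conditional densities are also at most $\bar\nu$, the bound multiplied by $\bar\nu\beta^2/2$ holds for the shifted excess risk $P^2(w\,e_{\hat q})$.
\end{enumerate}
\end{corollary}

Bounding $\varrho$ by $1$ in (a) and taking $w=1$ in (b) gives back the two bounds in \eqref{eq:source}. For a general $w$, \eqref{eq:source} only yields $\|w\|_\infty\Lambda/n$, which can exceed the bound in (b) by a factor $n$.

\subsection{Lower Bounds - Optimality}

Fix $\cQ$, $P$, $\tau$, $\nu$ and $r$. Call a model \emph{admissible} if its covariate law is $P$, its quantile function lies in $\cQ$ and it satisfies Assumption~\ref{ass:density}. The minimax excess risk $\Risk_m(\cE)$ is the infimum of the numbers $t$ with the following property: for every score $s$, on any space $\mathcal X$, some estimator $\tilde q$ based on $V_1,\dots,V_m$ satisfies $\mathbb P\{\cE(\tilde q)>t\}\le1/4$ under all admissible models with that score. This estimator observes the $X_i$ and may depend on $s$, $P$, $\nu$ and $r$. For a pseudo-metric $d$ on functions, $\Risk_m(d)$ is defined in the same way with $d(\tilde q,q^*)$ in place of $\cE(\tilde q)$.

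\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{ass:vc} and~\ref{ass:density} hold with $\nu r\le v/10$. Whatever $\cQ$ and $P$, on the event of Theorem~\ref{thm:main},
\[
\cE(\hat q)\le\frac{C}{\tau(1-\tau)}\,\Risk_m(\cE),\qquad\text{and}\qquad d(\hat q,q^*)\le2\,\Risk_m(d)\ \text{ for every pseudo-metric }d,
\]
where $m=\lfloor n/b\rfloor$ is of order $n/\Lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:opt}. The condition $\nu r\le v/10$ can always be met by dividing $\nu$ by $20$, which does not change $\hat q$. When $\cQ$ is bounded, the proof only uses bounded scores, so the result holds within the setting of \citet{TCGE26}.

Thus, if the minimax excess risk of a given class and covariate law is $O(n^{-\gamma})$, then $\hat q$ attains $O((\log(n)/n)^{\gamma})$ at any fixed confidence level, whatever the value of $\gamma$. The same estimator does this at once for the $L_2$, pointwise and uniform losses. The benchmark is a worst case over scores, and the factor $\Lambda$ in the sample size is only logarithmic when $L$ is fixed. For growing $L$, the next result, proved in Appendix~\ref{app:sharp}, shows that the radius of $\cQ_n$ has the right order in $n$, $L$, $\nu$ and $\tau$.

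\begin{theorem}\label{thm:sharp}
Let $n\ge16$, let $L\ge1$ be an integer and suppose that $\nu r\le v/10$. There exist a class $\cQ$ bounded by $r$ with VC dimension at most $L$, a law $P$ and a bounded score such that every estimator $\tilde q$ based on $V_1,\dots,V_n$ satisfies, under some admissible model with that score,
\[
\E\,\Psi_n(\ell_{\tilde q})\ge\frac1{512}\min\Bigl(r^2,\ \frac{\sigma^2L\log n}{n}\Bigr).
\]
\end{theorem}

\section{Illustrations}\label{sec:examples}

We now show that a change of estimator was necessary, and then interpret Corollary~\ref{cor:main} in biometrics.

\subsection{A Synthetic Example}

Let $P$ be uniform on $[0,1]$, $\tau=1/2$ and $r=1$. Consider the class of VC dimension $1$ formed by
\[
q_\theta(z,z')=\I\{\min(z,z',|z-z'|)<\theta\},\qquad0\le\theta\le1/4 .
\]
The median score is raised when one covariate is very low or when the two are very close.

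\begin{proposition}\label{prop:erm}
(a) Under every admissible model, if $n>2C_1\sigma^2\Lambda$, then $\cE(\hat q)\le4C_1\sigma^2\Lambda/n^2$ with probability at least $1-\delta$.

(b) Let $X$ be uniform on $[-2,2]$ and independent of $Z$, and let $s(x,x')=x+x'$. This model is admissible with $\nu=3/16$. For all large $n$, with probability at least $10^{-3}$, every empirical risk minimizer satisfies
\[
\cE(\hat q_{\rm ERM})\ge10^{-3}/n\qquad\text{and}\qquad\Psi_n(\ell_{\hat q_{\rm ERM}})\ge10^{-2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:erm}. One atypical individual contributes $n-1$ terms to the empirical risk, and can outweigh a number of independent pairs of order $n$. In a matching, that individual contributes one term.

\subsection{Application to Facial Recognition}

Facial recognition systems are often assessed on impostor pairs that share demographic attributes \citep{OPAD12}. Suppose that the covariates split the population into $g\le n$ equally likely groups, and that test pairs are drawn within groups. The density ratio is $w=g\,\I\{\text{same group}\}$, and $\bar w=1$. The squared error guarantee deduced from \eqref{eq:source} is of order $g\Lambda/n$, which is vacuous for fine groupings. Corollary~\ref{cor:main}(b) gives order $\Lambda/n$. A single fitted function serves for all such groupings, including those chosen after training.

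\section{Conclusion}

We have shown that the difficulty of pairwise quantile regression over a VC class is described by the functional $\Psi_n$. An estimator based on matchings keeps the guarantees known for ERM, extends the $L_2$ guarantee to all pairings of density ratio at most $n$, and is minimax optimal for each class and covariate law up to a factor $L\log n$ in the sample size. Reducing this factor for particular high-dimensional classes, and computing such an estimator efficiently, remain open.

\appendix

\section{Technical Proofs}

We use three classical results in the following forms.
\begin{itemize}
\item \emph{Sauer's lemma.} A class of sets of VC dimension at most $L$ has at most $(k+1)^L$ traces on $k$ points.
\item \emph{Bernstein's inequality.} A sum of independent centered variables bounded by $r$ in absolute value, with total variance at most $\Sigma$, exceeds $\sqrt{2\Sigma x}+rx$ with probability at most $e^{-x}$.
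\item \emph{The VC inequality} \citep[Theorem 12.5]{DGL96}. Suppose that a class of events has at most $N$ traces on any $b$ points. Over $b$ i.i.d.\ trials, all its empirical frequencies are within $\epsilon$ of the true probabilities, except with probability at most $8Ne^{-b\epsilon^2/32}$.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

\paragraph{From a Pairing to a Matching.} Fix $f$ and $w\in\cW_n$. Given the covariates, mark each pair $e$ independently with probability $w_e/(4n)$. The marked pairs that meet no other marked pair form a matching. Condition on $Z_i$, $Z_j$ and on $\{i,j\}$ being marked. Since $\bar w\le1$, the expected number of other marked pairs meeting $\{i,j\}$ is at most $2(n-2)/(4n)\le1/2$. Hence $\E\M_n(f)\ge\binom n2P^2(wf)/(8n)$, and
\begin{equation}\label{eq:mean}
\E\M_n(f)\ge n\Psi_n(f)/32 .
\end{equation}

\paragraph{Symmetrization.} Let $(Z_i^0)$ be the sample and $(Z_i^1)$ an independent copy. For $\xi\in\{0,1\}^n$, let $\M^\xi(f)$ be the value of $\M_n(f)$ on $(Z_i^{\xi_i})_{i\le n}$, and set $\M^*(f)=\max_\xi\M^\xi(f)$. This maximum dominates the value on the copy and is unchanged when $Z_i^0$ and $Z_i^1$ are swapped. By Jensen's inequality and exchangeability, with $\xi$ uniform and independent of the rest,
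\begin{equation}\label{eq:sym}
\E\sup_{f}\exp\bigl(\tfrac18\E\M_n(f)-\M_n(f)\bigr)\le\E\sup_f\exp\bigl(\tfrac18\M^*(f)-\M^\xi(f)\bigr).
\end{equation}
Fix both samples and $f$. Choose $\xi^*$ and a matching $M$ that attain $\M^*(f)$, and denote the corresponding weights by $y_e\in[0,1]$. Then
\[
\M^\xi(f)\ge\sum_{e\in M}y_e\,\I\{\xi=\xi^*\text{ on }e\}.
\]
These indicators are independent with mean $1/4$, and $1-(1-e^{-y})/4\le e^{-y/8}$ on $[0,1]$. Therefore $\E_\xi\exp(\M^*(f)/8-\M^\xi(f))\le1$.

\paragraph{Conclusion.} Given both samples, the right side of \eqref{eq:sym} involves $f$ only at $4\binom n2\le2n^2$ points. It is thus at most $N$. Markov's inequality and \eqref{eq:mean} finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first show that $\Gamma_m$ bounds the fluctuations of a $U$-statistic.

\begin{lemma}\label{lem:ustat}
Let $m\ge2$ and $\Gamma_m(D)\le\Gamma$, with $0<\Gamma<\infty$. Then $P^2(D\,\I\{D>m^2\Gamma\})\le\Gamma$. Moreover, if $g$ is symmetric with $|g(V,V')|\le D(Z,Z')$, its average $U_m(g)$ over the pairs of $m$ individuals satisfies $\E|U_m(g)-\E g|\le10\Gamma$.
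\end{lemma}

\begin{proof}
Taking $h=m^{-1/2}$ shows that $D$ is integrable. Let $Y\ge0$ be integrable, and suppose that $\E[Yu]\le\Gamma$ for every $[0,1]$-valued function $u$ of $Y$ with $k\,\E u^2\le1$. We claim that
\begin{equation}\label{eq:trunc}
\E[Y\I\{Y>k\Gamma\}]\le\Gamma,\qquad\E[Y^2\I\{Y\le k\Gamma\}]\le k\Gamma^2 .
\end{equation}
Indeed, let $u=\min(1,Y/(k\Gamma))$ and $A=\E[Yu]$, so that $k\,\E u^2\le A/\Gamma$. If $A>\Gamma$, the hypothesis applied to $u\sqrt{\Gamma/A}$ gives $\sqrt{A\Gamma}\le\Gamma$, a contradiction. So $A\le\Gamma$, which implies \eqref{eq:trunc}.

The claim applies to $Y=D(Z,Z')$ with $k=m^2$, because $\Psi_m(u^2)\le mP^2u^2$. This proves the first assertion. It also applies to $Y=\bar D(Z)$ with $k=2m$, because $h(z,z')=\max(u(z),u(z'))$ satisfies $\Psi_m(h^2)\le2Pu^2$ and $P^2(Dh)\ge P(\bar Du)$.

Let $g_0$ equal $g$ where $D\le m^2\Gamma$ and $\max(\bar D(z),\bar D(z'))\le2m\Gamma$, and $0$ elsewhere. By \eqref{eq:trunc}, $\E|g-g_0|\le3\Gamma$. By Hoeffding's variance formula and \eqref{eq:trunc},
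\[
\mathrm{Var}\,U_m(g_0)\le\frac4m\E\bigl(\E[g_0\mid V]\bigr)^2+\frac4{m^2}\E g_0^2\le12\Gamma^2.
\]
Hence $\E|U_m(g)-\E g|\le6\Gamma+\sqrt{12}\,\Gamma\le10\Gamma$.
\end{proof}

\paragraph{Counting.} Fix $\eta>0$. The value of $[\Delta_q]_\eta$ at a point is determined by the comparisons $q\ge q^*+j\eta$ and $q>q^*-j\eta$ for $1\le j\le n^2$. Strict and non-strict subgraphs have the same VC dimension, as one sees by moving the thresholds slightly. By Sauer's lemma, the class $\{[\Delta_q]_\eta:q\in\cQ\}$ therefore has at most
\begin{equation}\label{eq:count}
(2n^4+1)^{2L}\le N:=n^{12L}
\end{equation}
restrictions to any set of at most $2n^2$ points. Note that $x=\log(4N/\delta)\le14\Lambda$.

\paragraph{The Target Is Retained.} Condition on the covariates. The statistic $T(q^*,q')$ depends on $q'$ only through the array $(\phi_e)$, which takes at most $N$ values. For each array it is a sum of independent centered variables bounded by $r$, with total variance $v\M_n(\phi^2)$. By Bernstein's inequality and a union bound, $q^*\in\widehat{\mathcal C}$ with probability at least $1-\delta/4$.

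\paragraph{Distant Candidates Are Rejected.} Still conditioning on the covariates, let $\phi=[\Delta_q]_{r/n^2}$, with matching $M$. Since $\phi$ lies between $0$ and $\Delta_q$,
\[
T(q,q^*)\ge\sum_{e\in M}\phi_e\bigl(\I\{S_e\le q_e^*+\phi_e\}-\tau\bigr).
\]
The right side depends on $q$ only through $(\phi_e)$. Let $p_e$ be the conditional mean of the indicator. By \eqref{eq:growth}, the sum has mean $A=\sum_{e\in M}\phi_e(p_e-\tau)\ge\nu\M_n(\phi^2)$, and every term of $A$ is nonnegative. Since $p_e(1-p_e)\le v+|p_e-\tau|$, its variance is at most $v\M_n(\phi^2)+rA\le3vA/\nu$. Put $y=vx/\nu$. With probability at least $1-\delta/4$, we thus have for all $q\in\cQ$
\[
T(q,q^*)\ge A-\sqrt{6Ay}-rx .
\]
If $q\in\widehat{\mathcal C}$, then also $T(q,q^*)\le\sqrt{2Ay}+rx$. As $rx\le2y$, this gives $A\le4\sqrt{Ay}+4y$. Hence $A\le24y$ and $\M_n(\phi^2)\le24\sigma^2x$.

Now apply Proposition~\ref{prop:transfer}, with confidence parameter $\delta/4$, to the class of functions $\phi^2/r^2$. Since $r\le\sigma$, every $q\in\widehat{\mathcal C}$ satisfies $n\Psi_n(\phi^2)\le6400\sigma^2x$. Finally $\ell_q\le2\phi^2+2r^2/n^4$, so that $n\Psi_n(\ell_q)\le12801\sigma^2x\le C_1\sigma^2\Lambda$. We have shown that, with probability at least $1-3\delta/4$,
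\begin{equation}\label{eq:sandwich}
q^*\in\widehat{\mathcal C}\subset\cQ_n .
\end{equation}

\paragraph{Control of the Medians.} Let $\Gamma=\sup_{q\in\cQ_n}\Gamma_m(|\Delta_q|)$, which is not random. If $\Gamma=\infty$ there is nothing more to prove. If $\Gamma=0$, every $q\in\cQ_n$ equals $q^*$ almost everywhere and has zero excess risk. Otherwise, fix $q\in\cQ_n$ and set $D=|\Delta_q|$ and $g_q=K_{q^*+[\Delta_q]_\Gamma}$. Then
\[
|g_q|\le D,\qquad|K_q-g_q|\le\Gamma+D\,\I\{D\ge n^2\Gamma\}.
\]
As $n>m$, Lemma~\ref{lem:ustat} gives $\E g_q\ge\cE(q)-2\Gamma$ and $P^2\{D\ge n^2\Gamma\}\le n^{-2}$.

Call a block \emph{bad for $q$} if it contains a pair with $D\ge n^2\Gamma$, or if $U_m(g_q)<\cE(q)-82\Gamma$ on it. The first event has probability at most $m^2/(2n^2)\le1/8$. The second has probability at most $1/8$, by Lemma~\ref{lem:ustat} and Markov's inequality.

On any $b$ given blocks, the restriction of $[\Delta_q]_\Gamma$ determines the first event and the $b$ averages of $g_q$. Varying $\cE(q)$ then produces at most $b+1$ patterns. By \eqref{eq:count}, these events have at most $N(b+1)$ traces. Apply the VC inequality with $\epsilon=1/4$. If $C_0$ is large enough, its failure probability $8N(b+1)e^{-b/512}$ is at most $\delta/4$. Outside this failure event, since $b$ is odd, each $q\in\cQ_n$ has a strict majority of blocks that are not bad. On those blocks $|K_q-g_q|\le\Gamma$. Therefore
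\begin{equation}\label{eq:median}
\forall q\in\cQ_n,\qquad\med(q,q^*)\ge\cE(q)-83\Gamma .
\end{equation}

\paragraph{Conclusion.} Suppose that \eqref{eq:sandwich} and \eqref{eq:median} hold. Then $\hat q\in\cQ_n$. By \eqref{eq:estimator} and the antisymmetry of $\med$,
\[
\cE(\hat q)-83\Gamma\le\med(\hat q,q^*)\le\sup_{q'\in\widehat{\mathcal C}}\med(q^*,q')\le83\Gamma .
\]
This proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:main}}\label{app:cor}

For a nonzero bounded symmetric $w\ge0$ and $k\ge1$, the function $w/\max(\|\bar w\|_\infty,\|w\|_\infty/k)$ belongs to $\cW_k$. Hence
\begin{equation}\label{eq:scale}
P^2(wf)\le\max(\|\bar w\|_\infty,\|w\|_\infty/k)\,\Psi_k(f).
\end{equation}
With $k=n$ this proves the first claim of (b). The others follow from $\Delta_q^2\le\beta^2\ell_q$ and, by \eqref{eq:excess}, $e_q\le\bar\nu\Delta_q^2/2$.

For (a), take $q\in\cQ_n$, $w=\I\{\Delta_q\ne0\}$ and $h$ as in the definition of $\Gamma_m$. By the Cauchy-Schwarz inequality and \eqref{eq:scale},
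\[
P^2(|\Delta_q|h)\le\sqrt{P^2(w\Delta_q^2)\,P^2(wh^2)}\le\max(\varrho,1/m)\sqrt{\frac{C_1\beta^2\sigma^2\Lambda}{nm}} .
\]
It remains to use \eqref{eq:main} and $1/m\le2b/n\le C\Lambda/n$. \qed

\subsection{Proof of Theorem \ref{thm:opt}}\label{app:opt}

The first lemma is a form of the duality between matchings and vertex covers. Its fixed-point equation resembles the one used for vertex prices by \citet{GW19}.

\begin{lemma}\label{lem:cover}
Let $f:\cZ^2\to[0,\lambda]$ be symmetric, with $\lambda>0$, and let $\eta>0$. There are countably many measurable rectangles $A_j\times A_j'$ with heights $\lambda_j\in(0,\lambda]$ that have two properties. Whenever $f(z,z')>0$, one of $(z,z')$ and $(z',z)$ lies in a rectangle of height at least $f(z,z')$. Moreover,
\[
\sum_j\lambda_jP(A_j)\min\bigl(1,mP(A_j')\bigr)\le24\Psi_m(f)+\eta .
\]
\end{lemma}

\begin{proof}
For $a\in L_2(P)$, write $g(z,z')=(f(z,z')-a(z)-a(z'))_+$. The functional $Pa^2+\frac m2P^2g^2$ is convex, continuous and coercive, so it has a minimizer. The first-order condition reads $a=m\bar g$ almost everywhere, and we may take $a\ge0$ everywhere. Let $w=mg/f$, with $w=0$ where $f=0$. Then $0\le w\le m$. Where $g(z,z')>0$, we have $f(z,z')>a(z)$. So for almost every $z$, either $a(z)=0$ and $\bar w(z)=0$, or $\bar w(z)\le m\bar g(z)/a(z)=1$. Thus $w\in\cW_m$ and
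\[
Pa=mP^2g=P^2(wf)\le\Psi_m(f).
\]
Let $t_k=2^{-k}\lambda$ for $k\ge0$. If $t_k/2<f(z,z')\le t_k$, then one of $a(z)$, $a(z')$ and $g(z,z')$ exceeds $t_k/6$. Give height $t_k$ to $\{a>t_k/6\}\times\cZ$, and to the members of a countable cover of $\{g>t_k/6\}$ by rectangles. By the construction of product measure, this cover can be chosen with total measure at most $P^2\{g>t_k/6\}+\eta/(2m\lambda)$. Since $\sum_kt_k\I\{t_k<6u\}\le12u$ for $u\ge0$, the sum in the statement is at most $12Pa+12mP^2g+\eta$.
\end{proof}

The second lemma moves a quantile by means of a slightly biased ternary variable. For $|\epsilon|\le1/2$, let $\pi_\epsilon$ be the law on $\{-1,0,1\}$ with $\pi_\epsilon(\pm1)=v(1\pm\epsilon)/2$. Then
\begin{equation}\label{eq:kl}
\mathrm{KL}(\pi_\epsilon,\pi_{-\epsilon})=v\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4v\epsilon^2 .
\end{equation}

\begin{lemma}\label{lem:channel}
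Suppose that $\nu r\le v/10$. Let $y_-,y_+\in\mathbb R$, $D=|y_+-y_-|$ and $\chi\in[0,v/50]$, with $\chi=0$ if $D=0$. Put $\mu=\nu\min(D,2r)+\chi\le v/4$. There is a family of signed measures $G_t$, affine in $t$, such that $G_{-1}$, $G_0$, $G_1$ are probability laws and:
\begin{enumerate}
\item[(i)] $G_{\pm1}$ has $\tau$-quantile $y_\pm$ and a density that is at least $\nu$ on $[y_\pm-r,y_\pm+r]$;
\item[(ii)] the excess pinball risks of any $y\in\mathbb R$ under $G_{-1}$ and $G_1$ sum to at least $\chi D/4$;
\item[(iii)] if $0<\epsilon\le1/2$ and $0\le t\mu\le v\epsilon$, there is a Markov kernel that maps $\pi_\epsilon$ to $G_t$ and $\pi_{-\epsilon}$ to $G_{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=[y_--r,y_-+r]\cup[y_+-r,y_++r]$. Let $G^{\rm lo}$ and $G^{\rm hi}$ be uniform on the intervals of length $r$ just below $\min J$ and just above $\max J$. Let $G^{\rm mid}$ be uniform between $y_-$ and $y_+$. Set
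\begin{align*}
G_0&=\nu\,\mathrm{Leb}|_J+\chi G^{\rm mid}+(\tau-\nu r-\mu/2)G^{\rm lo}+(1-\tau-\nu r-\mu/2)G^{\rm hi},\\
G_t&=G_0+t\sgn(y_+-y_-)\,\tfrac\mu2\,(G^{\rm hi}-G^{\rm lo}).
\end{align*}
The last two coefficients of $G_0$ are at least $v/2$, and the mass between $y_-$ and $y_+$ is $\mu$. This gives (i).

For (ii), suppose by symmetry that $y_-<y_+$; the case $D=0$ is trivial. If $y\in[y_-,y_+]$, keeping only the contribution of $\chi G^{\rm mid}$ in \eqref{eq:excess} bounds the sum below by $\chi((y-y_-)^2+(y_+-y)^2)/(2D)\ge\chi D/4$. Both excess risks increase as $y$ moves away from this interval.

For (iii), let $\gamma=\sgn(y_+-y_-)t\mu/(v\epsilon)\in[-1,1]$. Map the input $u=\pm1$ to $\frac{1+u\gamma}2G^{\rm hi}+\frac{1-u\gamma}2G^{\rm lo}$, and the input $0$ to $\bigl(G_0-\frac v2(G^{\rm lo}+G^{\rm hi})\bigr)/(1-v)$. The image of $\pi_{\pm\epsilon}$ is $G_0\pm\frac{v\epsilon\gamma}2(G^{\rm hi}-G^{\rm lo})=G_{\pm t}$.
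\end{proof}

We turn to the theorem, taking $C_0\ge10^5C_1$. Fix $q\in\cQ_n$ and a function $h$ as in the definition of $\Gamma_m$. Then $m\Psi_m(\ell_q)\le m\Psi_n(\ell_q)\le10^{-5}\sigma^2$. At each $(z,z')$, apply Lemma~\ref{lem:channel} with $y_-=q^*$, $y_+=q$ and $\chi=vh\,\I\{\Delta_q\ne0\}/50$. All the resulting objects are measurable in $(z,z')$. Since $\mu^2\le8\nu^2\ell_q+2\chi^2$ and $v\le1/4$,
\begin{equation}\label{eq:mu}
m\Psi_m(\mu^2)\le(8\cdot10^{-5}+2\cdot10^{-4})\,v=2.8\cdot10^{-4}\,v .
\end{equation}
Apply Lemma~\ref{lem:cover} to $f=\mu^2$ with $\lambda=v^2/16$, and set $\epsilon_j=2\sqrt{\lambda_j}/v\le1/2$.

\paragraph{Construction of the Models.} Because the $X_i$ are observed, we mask the information they carry so that only suitable pairs reveal it. This is the idea of conditional disclosure of secrets \citep{GIKM00}.

Identify $\{-1,0,1\}$ with $\mathbb Z_3$. A model is indexed by a sign $\theta=\pm1$ and an array of keys $\kappa_{j,k}\in\mathbb Z_3$, where $j$ runs over the rectangles and $1\le k\le6m^2$. Given $Z=z$, draw independently a label $I$ uniform on $\{1,\dots,6m^2\}$, a seed $\omega$ uniform on $[0,1)$, and variables $Y_j\sim\pi_{\theta\epsilon_j}$. The observation $X$ consists of
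\[
z,\quad I,\quad\omega,\quad(Y_j+\kappa_{j,I})_{j:\,z\in A_j},\quad(\kappa_{j,k})_{j:\,z\in A_j',\ k\ne I}.
\]

The score of two individuals is drawn from a law specified below, by applying its inverse cdf to $\omega+\omega'$ modulo $1$. If $\mu(z,z')=0$ or $I=I'$, the law is $G_0$. Otherwise, take the first rectangle $j$ with $\lambda_j\ge\mu(z,z')^2$ that contains $(z,z')$ or $(z',z)$. Consider the individual on the side of $A_j$, choosing the smaller label if both orders qualify. Its variable $Y_j$ can be unmasked with a key carried by the other individual. Feed $Y_j$ to the kernel of Lemma~\ref{lem:channel}(iii), with $\epsilon=\epsilon_j$ and $t=(1-1/(6m^2))^{-1}$. This is allowed because $t\mu\le2\sqrt{\lambda_j}=v\epsilon_j$.

The score so defined is symmetric and does not depend on $(\theta,\kappa)$. It is bounded if $q$ and $q^*$ are. Given $(z,z')$, its law is $t^{-1}G_{\theta t}+(1-t^{-1})G_0=G_\theta$. Hence, for every $\kappa$, the model is admissible, with quantile function $q$ if $\theta=1$ and $q^*$ if $\theta=-1$.

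\paragraph{The Sign Cannot Be Tested.} Draw the keys independently and uniformly, and let $\mathbb P_\theta$ be the resulting law of a sample of size $m$. The variables $(Z_i,I_i,\omega_i)_{i\le m}$ have the same law under both signs. The labels are distinct except with probability at most $1/12$. Condition on these variables, with distinct labels.

For $Z_i\in A_j$, say that $Y_{i,j}$ is \emph{disclosed} if another sampled individual has its covariate in $A_j'$. If it is not disclosed, the key $\kappa_{j,I_i}$ appears nowhere else in the sample. The masked value is then uniform and independent of the rest of the sample. So the conditional law of the sample is the image of the law of the disclosed variables under a kernel that does not depend on $\theta$.

The probability that $Y_{i,j}$ is disclosed is at most $P(A_j)\min(1,mP(A_j'))$. By data processing, \eqref{eq:kl} and \eqref{eq:mu}, the Kullback-Leibler divergence given distinct labels is at most
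\[
m\sum_j4v\epsilon_j^2P(A_j)\min\bigl(1,mP(A_j')\bigr)\le\frac{16m}{v}\bigl(24\Psi_m(\mu^2)+\eta\bigr)\le\frac18
\]
for $\eta$ small enough. By Pinsker's inequality, the total variation distance between $\mathbb P_1$ and $\mathbb P_{-1}$ is at most $1/4+1/12=1/3$. The two error probabilities of any test therefore sum to at least $2/3$. In particular, no test of $\theta$ has error probability at most $1/4$ under all the models $(\theta,\kappa)$.

\paragraph{Conclusion.} An estimator whose accuracy in $d$ is smaller than $d(q,q^*)/2$ would provide such a test. Hence $d(q,q^*)\le2\Risk_m(d)$.

The excess risks $\cE_1$ and $\cE_{-1}$ under the two signs do not depend on $\kappa$. By Lemma~\ref{lem:channel}(ii), every function $\tilde q$ satisfies $\cE_1(\tilde q)+\cE_{-1}(\tilde q)\ge vP^2(|\Delta_q|h)/200$. Choosing the sign with the smaller excess risk shows in the same way that $\Risk_m(\cE)\ge vP^2(|\Delta_q|h)/400$. Taking the supremum over $h$ gives
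\[
\Gamma_m(|\Delta_q|)\le400\,\Risk_m(\cE)/v .
\]
Both inequalities hold for every $q\in\cQ_n$, so the theorem follows from \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\paragraph{Construction.} Let $p=\min\bigl(1/(2L),\ \sigma^2\log n/(32nr^2)\bigr)$ and $\cZ=\{0,\dots,L\}\times\mathbb Z_n$. Under $P$, the first coordinate equals each $k\ge1$ with probability $p$. The second is independent and uniform. For $1\le k\le L$ and $c\in\mathbb Z_n$, let $E_{k,c}$ consist of the pairs $((k,u),(0,u+c))$, $u\in\mathbb Z_n$, taken in both orders. These sets are disjoint, and $P^2(E_{k,c})=2p(1-Lp)/n\ge p/n$. Let $\cQ$ consist of the functions
\[
q_\theta=r\sum_{k=1}^L\I_{E_{k,\theta_k}},\qquad\theta\in\mathbb Z_n^L .
\]
A shattered set has at most one point above $\bigcup_cE_{k,c}$ for each $k$, and none elsewhere. So the VC dimension is at most $L$.

Put $\epsilon=\nu r/v$. The observation $X$ contains $Z$ and a uniform seed. If the first coordinate of $Z$ is $k\ge1$, it also contains independent variables $(Y_c)_{c\in\mathbb Z_n}$, with $Y_c\sim\pi_\epsilon$ for $c=\theta_k$ and $Y_c\sim\pi_{-\epsilon}$ otherwise. On $E_{k,c}$, the score is generated from $Y_c$ and the two seeds by Lemma~\ref{lem:channel}(iii), with $(y_-,y_+,\chi,t)=(0,r,0,1)$. Elsewhere it is drawn from the law $G_{-1}$ of that lemma. This model is admissible, with quantile function $q_\theta$.

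\paragraph{Fano's Inequality.} Let $\theta$ be uniform. By \eqref{eq:kl}, changing one coordinate of $\theta$ changes the law of the sample by a divergence of at most $8npv\epsilon^2=8npr^2/\sigma^2\le(\log n)/4$. Fano's inequality, applied given the other coordinates, shows that any estimator $\hat\theta_k$ errs with probability at least $1-1/4-\log2/\log n\ge1/2$.

\paragraph{Conclusion.} Let $\hat\theta_k$ be a value of $c$ that maximizes the proportion of $E_{k,c}$ on which $\tilde q>r/2$. Suppose that $\hat\theta_k\ne\theta_k$. Then either this proportion is at most $1/2$ at $\theta_k$, or it is at least $1/2$ at $\hat\theta_k$. In both cases, $\ell_{\tilde q}$ has average at least $r^2/8$ on some $E_{k,c_k}$. Choose $c_k$ arbitrarily for the other $k$, and let $w=n\sum_k\I_{E_{k,c_k}}$. The function $\bar w$ takes the values $1-Lp$ and $Lp$, so $w\in\cW_n$. Consequently
\[
\Psi_n(\ell_{\tilde q})\ge\frac{pr^2}{8}\,\#\{k:\hat\theta_k\ne\theta_k\}.
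\]
The expectation of the right side is at least $Lpr^2/16$, which gives the claim for some $\theta$. \qed

\subsection{Proof of Proposition \ref{prop:erm}}\label{app:erm}

\paragraph{The Estimator $\hat q$.} Let $\theta<\theta'$ and $t=\theta'-\theta$. The functions $q_\theta$ and $q_{\theta'}$ differ on a set of measure at most $4t$. They differ by $1$ on
\[
E=\{z,z'\ge1/4,\ \theta\le|z-z'|<\theta'\}.
\]
This set has measure at least $t$, and its sections have measure at most $2t$. If the two functions are $q^*$ and $\hat q\in\cQ_n$, in either order, then \eqref{eq:scale} with $w=\I_E$ gives $t\le\max(2t,1/n)\,C_1\sigma^2\Lambda/n$. As $n>2C_1\sigma^2\Lambda$, this forces $t\le C_1\sigma^2\Lambda/n^2$. By \eqref{eq:excess}, $\cE(\hat q)\le4t$.

\paragraph{Empirical Risk Minimization.} The score has density $(4-|u|)/16$ on $[-4,4]$, so $q^*=q_0=0$ and the model is admissible. Let $k(S)=(|S-1|-|S|)/2\in[-1/2,1/2]$. ERM minimizes $\Phi(\theta)=\sum_ek(S_e)(q_\theta)_e$ over $\theta$, where the sum runs over all pairs. Direct integration gives $\E k(S)=11/96$, and $\E[k(S)\mid X]=(1-2X)/8\le-1/4$ when $X\ge3/2$.

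Let $c=1/100$. Consider the event that exactly one covariate $Z_i$ is below $2c/n$, that $Z_i\ge c/n$, and that $X_i\ge3/2$. Its probability tends to $ce^{-2c}/8>10^{-3}$. Given this event, $\sum_{j\ne i}k(S_{ij})\le-n/5$ with probability tending to $1$. The number of pairs whose covariates are within $2c/n$ of each other has mean at most $n/50$ and variance $O(n)$. It is therefore at most $n/20$ with probability tending to $1$.

When these three events hold, $\Phi(\theta)\ge-n/40$ for all $\theta\le c/n$, whereas $\Phi(2c/n)\le-n/5+n/40$. Every minimizer thus has $\theta>c/n$, and its excess risk is at least $11c/(96n)>10^{-3}/n$. Finally, $w=n\,\I\{|z-z'|<c/n\}$ belongs to $\cW_n$ and gives $\Psi_n(\ell_{q_\theta})\ge P^2w\ge c$. \qed

\section{Discussion on the Assumptions}\label{app:discussion}

The proof of Theorem~\ref{thm:main} uses Assumption~\ref{ass:density} only through \eqref{eq:growth}. If \eqref{eq:growth} holds with parameters $(\nu,r)$, then by monotonicity of $F$ it also holds with $(\nu\min(1,r/r'),\,r')$ for every $r'>0$. The estimator can therefore be run with any radius $r'$, and Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold with these modified parameters. For a class bounded by $B$, the choice $r'=2B$ requires no knowledge of the score distribution and removes the truncation in $\ell_q$.

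\end{document}
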